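# Generalization of the Many-Copy Helstrom Classifier: a Laplacian Growth Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Helstrom measurement is optimal on the states from which it is built, but a classifier must also act on other states. What does it predict on them when many copies are available? For commuting training states it becomes the nearest-neighbour rule. We find its limit for every finite training set of full-rank states, in every dimension, after averaging over a vanishing bias per copy between the class weights. The limit is determined by an obstacle problem on the unitary orbit of the test state. For two training states it is deterministic if and only if they commute. For qubits, droplets grow on the Bloch sphere, and the label is chosen by a Brownian motion inside the droplet that reaches the test state. At weak noise the growth is a Hele-Shaw flow, and we obtain a closed formula for two examples. Each class then claims a share of the sphere proportional to its number of examples, wherever they lie. The testing error can therefore stay near 25% on perfectly separable data, for training sets of any size.

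## I. Introduction

Banchi, Pereira and Pirandola [1] describe binary quantum classification as state discrimination between two empirical mixtures. With the linear loss, training returns the Helstrom measurement [2]. They prove that the approximation error of the embedding $x\mapsto\rho(x)^{\otimes N}$ vanishes as $N$ grows, and they bound the generalization error for $T$ examples in terms of $\sqrt{\mathcal B/T}$, where $\mathcal B=2^{I_2(X:Q)}$. The same many-copy classifier has been studied numerically [3].

When $N$ grows at fixed $T$, the training error tends to zero and the generalization bound typically becomes uninformative. Here we ask *which function the classifier learns in this regime*. The natural guess is that a new state receives the label of the training state closest in relative entropy. We show that this guess is wrong and find the rule that replaces it.

To our knowledge the question has not been studied, but our answer draws on three lines of work.

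- The operator layer cake theorem of Cheng and Liu [4], related to Frenkel's integral formula [5], links Helstrom projectors to operator logarithms.
- In composite hypothesis testing, the relative entropy to a mixture of tensor powers needs regularization and can fall below the smallest pairwise value [6,7].
- In complex geometry, two norms on the sections of a high power of a line bundle are compared through envelopes of plurisubharmonic functions [8–10]. Our formula (5) is a counterpart of these results for tensor powers of mixed states, and we prove it directly.

Sec. II sets up the problem. Sec. III gives the limit law and the role of commutativity. Sec. IV turns the law into a growth process for qubits, and Sec. V applies it to overfitting and hypothesis testing. Sec. VI concludes, and the proofs are in the appendices.

## II. Helstrom measurement vs nearest-neighbour classification

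The training set consists of full-rank states $\rho_1,\dots,\rho_T$ on $\mathbb C^d$ with classes $c_k\in\{0,1\}$, both of which occur. Logarithms are natural, and $\{A>B\}$ projects onto the positive eigenspace of $A-B$. Set
$$A_N=\sum_{c_k=0}\rho_k^{\otimes N},\qquad B_N=\sum_{c_k=1}\rho_k^{\otimes N},\qquad \Pi_N(s)=\{e^{Ns}A_N>B_N\}.$$
A test state $\rho$ is assigned to class 0 with probability
$$p_N(\rho,s)=\operatorname{Tr}[\rho^{\otimes N}\Pi_N(s)].\tag{1}$$
The classifier of Ref. [1] has $s=0$. A bias $s$ reweights the classes, and it multiplies the training error by at most $e^{N|s|}$. We average over a vanishing window of biases:
$$p(\rho,s)=\lim_{\delta\to0}\lim_{N\to\infty}\frac1{2\delta}\int_{s-\delta}^{s+\delta}p_N(\rho,s')\,ds'.\tag{2}$$

Write $s_k=s$ if $c_k=0$, and $s_k=0$ otherwise. If the training states commute, the law of large numbers shows that the prediction is the class of the index maximizing $s_k+\operatorname{Tr}[\rho\log\rho_k]$. Away from ties, the averaging then has no effect. At $s=0$ this is the *nearest-neighbour rule* for the relative entropy $D(\rho\|\rho_k)$.

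## III. The many-copy limit

### A. Limit law

Let $\rho$ have eigenvalues $\lambda_1>\dots>\lambda_d>0$, and put $\lambda_{d+1}=0$. Its unitary orbit is the flag manifold $\mathcal F$. We write $[g]\in\mathcal F$ for the flag spanned by the successive columns of an invertible matrix $g$, and $z$ for the flag of ordered eigenvectors of $\rho$. With $\det_j$ the leading $j\times j$ minor, define for $\sigma>0$ and unitary $U$
$$\Delta_\lambda(\sigma)=\prod_{j=1}^d(\det\nolimits_j\sigma)^{\lambda_j-\lambda_{j+1}},\qquad \ell_\sigma([U])=-\log\Delta_\lambda(U^\dagger\sigma^{-1}U).\tag{3}$$
Let $\mathcal P_\lambda$ be the convex set of functions $u$ on $\mathcal F$ for which $g\mapsto u([g])+\log\Delta_\lambda(g^\dagger g)$ is plurisubharmonic.

**Theorem 1.** *Let $M_N=e^{Ns}A_N+B_N$. For every state $\rho$ the limit*
$$G(\rho,s)=\lim_{N\to\infty}\tfrac1N\operatorname{Tr}[\rho^{\otimes N}\log M_N]\tag{4}$$
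*exists. It is Lipschitz in $\rho$ and convex in $s$. If $\rho$ has distinct positive eigenvalues, then*
$$G(\rho,s)=\min_{\substack{u\in\mathcal P_\lambda\\ u\le0,\ u(z)=0}}\ \max_{w\in\mathcal F,\;k}\big[u(w)+\ell_{\rho_k}(w)+s_k\big].\tag{5}$$
*For every $\rho$ and all $a<b$,*
$$\lim_{N\to\infty}\int_a^b p_N(\rho,s)\,ds=G(\rho,b)-G(\rho,a).\tag{6}$$
*Thus $p(\rho,s)$ exists and is the mean of the two one-sided derivatives of $G$ in $s$.*

Let $G_0(\rho)$ and $G_1(\rho)$ be the limits (4) with $A_N$ or $B_N$ in place of $M_N$. Since the training states have full rank, $G=s+G_0$ for large positive $s$ and $G=G_1$ for large negative $s$. By convexity, both one-sided derivatives lie strictly between 0 and 1 exactly when
$$G(\rho,s)>\max\{s+G_0(\rho),\,G_1(\rho)\}.\tag{7}$$
This condition is open in $\rho$. Once it holds somewhere, the prediction is uncertain on a set of positive volume.

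### B. Two training states

Take one example per class, $\rho_0\ne\rho_1$. "Almost every" and $d\rho$ refer to Lebesgue measure on the state space.

**Theorem 2.** *In every dimension the following are equivalent.*

*(a) The states $\rho_0$ and $\rho_1$ commute.*

*(b) $p(\rho,0)\in\{0,1\}$ for almost every $\rho$.*

*(c) $p_N(\rho,0)$ converges to the nearest-neighbour rule for almost every $\rho$.*

*(d) $\liminf_{N}\iint p_N(\rho,s)\,[1-p_N(\rho,s)]\,d\rho\,ds=0$.*

The last two items show that the effect is not created by the averaging in (2). Item (c) concerns exactly the classifier of Ref. [1]. Item (d) concerns the variance of the measurement outcome at fixed class weights.

## IV. Single-qubit embeddings and Laplacian growth

### A. Droplets and Brownian motion

For qubits, $\mathcal F$ is the unit sphere. If the test state has Bloch vector $rz$ with $|z|=1$ and $0<r<1$, then $\mathcal P_\lambda$ consists of the functions with $\nabla^2u\ge-r$.

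Fix $r$ and $s$, and let $\ell=\max_k(\ell_{\rho_k}+s_k)$. Give each point of the sphere the class of a maximizing index, with a fixed rule for ties. For a level $\tau$, consider the obstacle problem
$$u_\tau=\sup\{u:\ \nabla^2u\ge-r,\ \ u\le\min(0,\tau-\ell)\}.\tag{8}$$
We call $\Omega_\tau=\{u_\tau<0\}$ the *droplet*, and its subset $\{u_\tau=\tau-\ell<0\}$ the *core*. By (5), $\Omega_\tau=\{G>\tau\}$. The droplet grows as $\tau$ decreases, and it reaches $z$ at the level $G(\rho,s)$.

Start a Brownian motion at $z'\in\Omega_\tau$ and condition it to meet the core before leaving the droplet. Let $q(z')$ be the probability that the first core point it meets has class 0.

**Theorem 3.** *Let $\tau=G(\rho,s)$. Suppose that $z$ is not a local maximum of $G$ on the sphere, and that $G(\rho,\cdot)$ is differentiable at $s$. Then*
$$p(\rho,s)=\lim_{z'\to z,\ z'\in\Omega_\tau}q(z').$$

For each $\rho$, differentiability fails for at most countably many $s$.

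### B. Weak noise

Consider a pure-state embedding with the depolarizing noise of Ref. [1],
$$\rho_k=(1-\epsilon)|z_k\rangle\langle z_k|+\epsilon\,\mathbb 1/2,$$
where the $z_k$ are distinct. Let $\mu$ be normalized area on the sphere, and let $T_0$ be the number of examples of class 0.

Inject fluid at unit rate at every $z_k$. The resulting Hele-Shaw flow, or Laplacian growth [11], fills a region $D_t$ of area $\mu(D_t)=Tt$. Let $\theta(z)$ be the time at which it reaches $z$, and let $g_t$ be the Dirichlet Green function of $D_t$.

**Theorem 4.** *The probability $p(\rho,0)$ does not depend on $r\in(0,1)$. For almost every $z$, it converges as $\epsilon\to0$ to*
$$p_*(z)=\lim_{z'\to z,\ z'\in D_t}\frac{\sum_{c_k=0}g_t(z',z_k)}{\sum_kg_t(z',z_k)},\qquad t=\theta(z).\tag{9}$$
*Moreover,*
$$\int p_*\,d\mu=T_0/T.\tag{10}$$
*For two examples with unit Bloch vectors $z_0\neq\pm z_1$, almost everywhere*
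$$2p_*(z)-1=\operatorname{clip}_{[-1,1]}\frac{z\cdot(z_0-z_1)}{|z_0+z_1|-z\cdot(z_0+z_1)}.\tag{11}$$

*Certainty ends when the droplets meet.* In (11) the prediction is certain on the two caps, centred at the examples, that touch at their midpoint. On the rest of the sphere both labels have positive probability.

*Orthogonality does not exclude a label.* Train on $|0\rangle$ and $|+\rangle$. Almost every test state close to $|-\rangle$ receives the label of $|+\rangle$ with probability close to $1-1/\sqrt2\approx29\%$.

*Nearby examples give a fair coin.* As $z_1\to z_0$, the right-hand side of (11) tends to zero at every $z\neq z_0$. The nearest-neighbour rule instead divides the sphere into two hemispheres.

## V. Applications

### A. Overfitting on separable data

Ref. [1] closes by asking whether quantum classifiers of very high complexity can generalize as deep networks do. Eq. (10) gives an obstruction for the many-copy Helstrom classifier.

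Use the noisy embedding of Sec. IV B, with equiprobable classes. Let class 1 be uniform outside a cap of area $\eta$, and class 0 uniform on the concentric cap of area $\eta/2$. The Bayes risk is zero, and the nearest-neighbour error vanishes as $T\to\infty$ [12].

For any balanced training set, (10) assigns half of the sphere to class 0. After the limits in (2) and $\epsilon\to0$, the testing error is therefore at least
$$\frac12\cdot\frac{1/2-\eta}{1-\eta}\ \ge\ \frac14-\frac\eta2 .$$
This holds for every even $T$. How small the noise must be depends on the training set.

### B. Composite hypothesis testing

Theorem 1 evaluates a regularized relative entropy of the kind that governs testing against several alternatives [6,7]:
$$D^\infty(\rho):=\lim_{N\to\infty}\frac1ND\Big(\rho^{\otimes N}\Big\|\frac1T\sum_k\rho_k^{\otimes N}\Big)=-S(\rho)-G(\rho,0),$$
where $S$ is the von Neumann entropy. Ref. [7] used matrix geometric means to construct examples in which the composite exponent is below the pairwise ones. Appendix B shows that for *every* noncommuting full-rank pair, $D^\infty(\rho)<\min_kD(\rho\|\rho_k)$ on a nonempty open set. By (7), the classifier is uncertain at each of these states.

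## VI. Conclusions

With many copies, the Helstrom classifier extends its training labels by solving an obstacle problem. This reduces to nearest-neighbour classification for commuting states and to Laplacian growth for nearly pure qubits. Noncommutativity leaves an uncertainty that further copies do not remove.

Our limit formulas use the average (2). We have not determined the limit of $p_N(\rho,s)$ at a single exact bias, which may differ from $p(\rho,s)$. There we prove only Theorem 2(c,d). The regime in which $T$ grows with $N$ also remains open.

## Appendix A: Proof of Theorem 1

### 1. From projectors to logarithms

The layer cake theorem [4] states that, for $A\ge0$ and $C>0$,
$$\frac{d}{dx}\log(C+xA)\Big|_{x=0}=\int_0^\infty\{A>uC\}\,du.$$
Take $C=B+\gamma A$, substitute $u=1/(v+\gamma)$, and integrate over $\gamma$:
$$\log(B+\gamma_2A)-\log(B+\gamma_1A)=\int_0^\infty\{vA>B\}\Big(\frac1{v+\gamma_1}-\frac1{v+\gamma_2}\Big)dv.\tag{A1}$$
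Put $\gamma_1=e^{Na}$, $\gamma_2=e^{Nb}$ and $v=e^{Ns}$, and divide by $N$. The kernel multiplying $\Pi_N(s)$ is
$$(1+e^{N(a-s)})^{-1}-(1+e^{N(b-s)})^{-1},$$
which is within $4\log2/N$ of the indicator of $[a,b]$ in $L^1$. Hence (6) follows from (4).

### 2. Stability

Let $G_N(\rho)=\frac1N\operatorname{Tr}[\rho^{\otimes N}\log M_N]$, and let $e^{-\kappa}$ be the smallest eigenvalue of any training state. The next lemma uses the argument for the quantum Marton inequality [13].

**Lemma 1.** *For single-copy states $\rho,\rho'$ and any $N$-copy state $\xi$,*
$$|G_N(\rho)-G_N(\rho')|\le\frac\kappa2\|\rho-\rho'\|_1,$$
$$\Big|\frac1N\operatorname{Tr}[\xi\log M_N]-G_N(\rho)\Big|\le\kappa\sqrt{\frac{D(\xi\|\rho^{\otimes N})}{2N}}.$$

*Proof.* Replace the $i$th tensor factor of every term of $M_N$ by $\mathbb 1$, and call the result $M'$. Then $e^{-\kappa}M'\le M_N\le M'$, so operator monotonicity gives $-\kappa\le\log M_N-\log M'\le0$. Therefore
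$$|\operatorname{Tr}[E\log M_N]|\le\tfrac\kappa2\|E\|_1$$
for every Hermitian $E$ whose partial trace over site $i$ vanishes. Replacing $\rho$ by $\rho'$ one site at a time proves the first bound.

For the second, interpolate through $\xi_{1\dots i}\otimes\rho^{\otimes(N-i)}$. By Pinsker's inequality, step $i$ has trace norm at most $\sqrt{2D_i}$, where $D_i=D(\xi_{1\dots i}\|\xi_{1\dots i-1}\otimes\rho)$. Since $\sum_iD_i=D(\xi\|\rho^{\otimes N})$, Cauchy–Schwarz concludes. ∎

By the first bound, it suffices to treat states with distinct positive eigenvalues.

### 3. Coherent states

Schur–Weyl duality gives $\sigma^{\otimes N}=\bigoplus_\nu\pi_\nu(\sigma)\otimes\mathbb 1_{m_\nu}$, where $\pi_\nu$ acts on $V_\nu$. We use the following standard facts [14].

- The number of blocks and $\dim V_\nu$ are polynomial in $N$.
- Under $\rho^{\otimes N}$, the label $\nu/N$ converges to $\lambda$ in probability.
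- If $\nu/N\to\lambda$, then $\log m_\nu=NS(\rho)+o(N)$.

For $w=[U]$, let $|w\rangle$ be the image under $\pi_\nu(U)$ of a unit highest-weight vector. Then $\langle w|\pi_\nu(\sigma)|w\rangle=\Delta_\nu(U^\dagger\sigma U)$. Also $\dim V_\nu\int|w\rangle\langle w|\,d\mu=\mathbb 1$, with $\mu$ the invariant probability measure on $\mathcal F$.

For fixed $\sigma>0$ and $\nu/N\to\lambda$, uniformly in $\psi\in V_\nu$,
$$e^{-o(N)}\max_w|\langle\psi|w\rangle|^2e^{N\ell_\sigma(w)}\le\langle\psi|\pi_\nu(\sigma)|\psi\rangle\le e^{o(N)}\int|\langle\psi|w\rangle|^2e^{N\ell_\sigma(w)}d\mu.\tag{A2}$$
The left inequality is Cauchy–Schwarz. For the right one, insert the resolution of the identity between two factors $\pi_\nu(\sigma^{1/2})$. We have $\pi_\nu(\sigma^{1/2})|w'\rangle=\alpha|w\rangle$ with $|\alpha|^{-2}=\langle w|\pi_\nu(\sigma^{-1})|w\rangle$. The Jacobian of $w'\mapsto w$ is bounded and independent of $N$.

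By the Borel–Weil theorem, the functions $\langle\psi|w\rangle$ are all the holomorphic sections of a Hermitian line bundle on $\mathcal F$. Its curvature is $\varpi_\nu=i\partial\bar\partial\log\Delta_\nu(g^\dagger g)$. This form is linear in $\nu$, and $\varpi_\lambda$ is Kähler. We need two results of pluripotential theory [15,16].

*Compactness and Hartogs' lemma.* Suppose $u_n\in\mathcal P_{\lambda_n}$, $\lambda_n\to\lambda$, and $\max u_n$ is bounded. Then a subsequence converges in $L^1$ to some $u\in\mathcal P_\lambda$. Along it, $u\ge\limsup u_n$ pointwise, and $\max(u_n+\phi)\to\max(u+\phi)$ for every continuous $\phi$.

*Ohsawa–Takegoshi extension from a point.* There is a constant $C$, depending only on $(\mathcal F,\varpi_\lambda)$, with the following property. If $\varphi$ is quasi-plurisubharmonic, $\varphi(z)=0$ and $\varpi_\nu+i\partial\bar\partial\varphi\ge C\varpi_\lambda$, then some $\psi\in V_\nu$ satisfies
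$$|\langle\psi|z\rangle|=1,\qquad\int|\langle\psi|w\rangle|^2e^{-\varphi}d\mu\le C.$$

Let $\Gamma$ be the right-hand side of (5), and put $\ell=\max_k(\ell_{\rho_k}+s_k)$. Compactness shows that the minimum is attained. The objective is jointly convex in $(u,s)$, so $\Gamma$ is convex in $s$. It remains to prove $G_N\to\Gamma$.

### 4. Lower bound

Pass to a subsequence with $G_N\to\tau=\liminf G_N$, and fix $\eta>0$. The observable $\frac1N\log M_N$ is uniformly bounded. By Markov's inequality, its value in $\rho^{\otimes N}$ is at most $\tau+\eta$ with probability bounded away from zero.

By the three facts above, there are blocks with $\nu/N\to\lambda$ and unit eigenvectors $\psi\in V_\nu$ of $M_N$ such that
$$\langle\psi|M_N|\psi\rangle\le e^{N(\tau+\eta)},\qquad\langle\psi|\pi_\nu(\rho)|\psi\rangle\ge e^{-NS(\rho)-o(N)}.$$
The function $u_N=\frac1N\log|\langle\psi|w\rangle|^2$ is nonpositive and belongs to $\mathcal P_{\nu/N}$. By (A2) and compactness, it has a limit point $u\in\mathcal P_\lambda$ with
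$$u\le0,\qquad u+\ell\le\tau+\eta,\qquad\max(u+\ell_\rho)\ge-S(\rho).$$
Now $\det_j(U^\dagger\rho^{-1}U)\ge(\lambda_1\cdots\lambda_j)^{-1}$, with equality for all $j$ only when $[U]=z$. Thus $\ell_\rho\le-S(\rho)$, with equality only at $z$. This forces $u(z)=0$, so $\Gamma\le\tau+\eta$.

### 5. Upper bound

Let $u$ attain $\Gamma$ and write $z=[U_z]$. The function
$$u_z([U])=\sum_j(\lambda_j-\lambda_{j+1})\log|\det\nolimits_j(U_z^\dagger U)|^2$$
belongs to $\mathcal P_\lambda$, vanishes at $z$, and is negative elsewhere.

Fix a small $\eta>0$, put $\tilde u=(1-2\eta)u+\eta u_z$, and choose blocks with $\nu/N\to\lambda$. The weight $\varphi=N\tilde u$ gives curvature at least $N(\eta-o(1))\varpi_\lambda$. The extension theorem and (A2) then provide $\psi$ with $\|\psi\|\ge1$ such that, for each fixed $\sigma>0$,
$$\tfrac1N\log\langle\psi|\pi_\nu(\sigma)|\psi\rangle\le\max(\tilde u+\ell_\sigma)+o(1).\tag{A3}$$
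We normalize $\psi$, which preserves (A3).

As $\beta\to0^+$ we have $\ell_{\rho^{-\beta}}=\beta\chi+O(\beta^2)$ uniformly, where
$$\chi([U])=-\sum_i\lambda_i(U^\dagger\log\rho\,U)_{ii},\qquad\chi(z)=S(\rho).$$
Jensen's inequality and (A3) with $\sigma=\rho^{-\beta}$ give
$$\limsup_N\Big[-\tfrac1N\langle\psi|\log\pi_\nu(\rho)|\psi\rangle\Big]\le\max\big(\tfrac\eta\beta u_z+\chi\big)+O(\beta).$$
The right-hand side tends to $S(\rho)$ as $\beta\to0$. Hence the state $\xi=|\psi\rangle\langle\psi|\otimes\mathbb 1/m_\nu$ satisfies
$$D(\xi\|\rho^{\otimes N})=-\log m_\nu-\langle\psi|\log\pi_\nu(\rho)|\psi\rangle=o(N).$$
Lemma 1, Jensen's inequality and (A3) now yield
$$G_N\le\tfrac1N\log\langle\psi|M_N|\psi\rangle+o(1)\le(1-2\eta)\Gamma+2\eta\max\ell+o(1).$$
Letting $\eta\to0$ in both bounds completes the proof. ∎

## Appendix B: Proof of Theorem 2

The law of large numbers shows that (a) implies the other statements. For the converses, define
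$$L=\log\rho_0-\log\rho_1,\qquad Y=\log(\rho_1^{-1/2}\rho_0\rho_1^{-1/2}),\qquad X=\rho_1^{-1/2}Y\rho_1^{1/2}.$$
These matrices have equal traces, and $L$ and $Y$ are indefinite. Write $L(\rho)=\operatorname{Tr}[\rho L]$, and let $L_N$ be the average of $L$ over the $N$ sites. We use the same notation for $X$ and $Y$. The nearest-neighbour rule is $\mathbf 1[L(\rho)>0]$.

The spectrum of $L$ is majorized by that of $Y$ [17]. If the spectra coincide, then $\operatorname{Tr}e^L=\operatorname{Tr}[\rho_0\rho_1^{-1}]$. This is equality in the Golden–Thompson inequality, which implies (a) [18].

For any $N$, put $H=e^{Ns}A_N-B_N$ and $Z=s+X_N$. Then
$$H=B_N^{1/2}\big(e^{N(s+Y_N)}-1\big)B_N^{1/2},\qquad K:=HZ\ge0,\tag{B1}$$
where positivity follows from $y(e^{Ny}-1)\ge0$. For $R>\|Y\|$, taking $\gamma_1=0$ and $\gamma_2\to\infty$ in (A1) gives
$$\int_{-R}^R\Pi_N(s)\,ds=R+L_N.\tag{B2}$$

Let $\omega$ be a unitarily invariant probability measure on states that has a density, and set $\langle O\rangle=\int\operatorname{Tr}[\rho^{\otimes N}O]\,d\omega$. On permutation-invariant operators, this is a convex combination of normalized traces over the blocks $V_\nu$. Sylvester's law of inertia in each block, followed by the law of large numbers, gives
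$$\int p_N(\rho,s)\,d\omega\to\omega\{s+Y(\rho)>0\}.\tag{B3}$$
The same argument shows that the kernel of $H$ has vanishing weight.

**Lemma 2.** *$\operatorname{Tr}[LX]\ge\operatorname{Tr}[Y^2]$, and equality implies (a).*

*Proof.* Take $N=1$ and $s$ such that $H$ is invertible, so that $K>0$. The Hermitian matrix $K^{1/2}H^{-1}K^{1/2}$ is similar to $s+Y$. Splitting $H^{-1}$ into its positive and negative parts gives
$$\operatorname{Tr}|s+Y|=\|K^{1/2}H^{-1}K^{1/2}\|_1\le\operatorname{Tr}[|H|^{-1}K]=\operatorname{Tr}[(2\Pi_1-\mathbb 1)Z].$$
Equality requires $\Pi_1K(\mathbb 1-\Pi_1)=0$. In that case $\Pi_1$ is the spectral projector of $Z$ for its positive eigenvalues.

The rank of $\Pi_1$ equals that of $\{s+Y>0\}$, so the inequality reads
$$\operatorname{Tr}[\Pi_1(s)X]\ge\operatorname{Tr}[Y\{s+Y>0\}].$$
Integrating over $[-R,R]$ with (B2) proves the bound. If equality holds, all spectral projectors of $X$ are Hermitian. Then $e^X=\rho_1^{-1}\rho_0$ is Hermitian, which is (a). ∎

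**Lemma 3.** *Fix $s$. If $\int p_N(1-p_N)\,d\omega\to0$ along a subsequence, then along it*
$$\int p_N(\rho,s)X(\rho)\,d\omega\to\int\mathbf 1[s+Y(\rho)>0]\,Y(\rho)\,d\omega.\tag{B4}$$

*Proof.* Use the norm $\|O\|_\omega^2=\langle O^\dagger O\rangle$. For each $\rho$, subtract from $\Pi_N$ and $Z$ their means in $\rho^{\otimes N}$, which leaves their commutator unchanged. Their variances are $p_N(1-p_N)$ and $O(1/N)$. Hence $\|[\Pi_N,Z]\|_\omega\to0$.

Let $Z_\pm$ be the compressions of $Z$ to the positive and negative eigenspaces of $H$. Then $\|Z-Z_+-Z_-\|_\omega\to0$, and all three operators are uniformly bounded. Each $Z_\pm$ is the inverse of the corresponding block of $H$ times a compression of $K\ge0$. So $Z_+$ has nonnegative spectrum and $Z_-$ has nonpositive spectrum.

The moments of $Z_++Z_-$ approach those of $Z$, which is similar to $s+Y_N$ in each block. Its eigenvalue distribution therefore converges to the law of $s+Y(\rho)$. Taking positive parts gives
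$$\langle\Pi_NZ\rangle=\langle Z_+\rangle\to\int(s+Y(\rho))_+\,d\omega.$$
The left-hand side equals $\int p_N\,(s+X(\rho))\,d\omega+O(N^{-1/2})$. Subtracting $s$ times (B3) gives (B4). ∎

*(b) implies (a).* Let $\omega$ be normalized Lebesgue measure. Multiplicativity of determinants in each block gives
$$\langle\log(A_N+B_N)\rangle=\langle\log B_N\rangle+\langle\log(1+e^{NY_N})\rangle.$$
Consequently
$$\int\Big(G(\rho,0)-\max_k\operatorname{Tr}[\rho\log\rho_k]\Big)d\omega=\int\big(Y(\rho)_+-L(\rho)_+\big)\,d\omega.\tag{B5}$$
Under (b), the left-hand side vanishes by (7).

By majorization, $L$ is a convex combination of unitary conjugates $Y_i$ of $Y$. The right-hand side of (B5) can then vanish only if all the $Y_i(\rho)$ have the same sign almost everywhere. The $Y_i$ are indefinite, so this makes them positive multiples of each other, and hence equal. Thus $L$ and $Y$ have the same spectrum, and (a) follows. In particular (B5) is strictly positive for every noncommuting pair, as used in Sec. V B.

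*(c) implies (a).* Suppose first that $\operatorname{Tr}L=0$. Take $\omega$ uniform on a small Hilbert–Schmidt ball around $\mathbb 1/d$. By rotational symmetry, (B4) at $s=0$ becomes
$$\operatorname{Tr}[LX]=\|L\|_2\|Y\|_2\le\operatorname{Tr}[Y^2].$$
Lemma 2 gives (a).

Otherwise we may assume $\operatorname{Tr}L<0$, after exchanging the classes. Let $l$ and $y$ be the decreasingly ordered spectra of $L$ and $Y$, and suppose $l\ne y$. By majorization, $\lambda\cdot y>\lambda\cdot l$ for every strictly decreasing $\lambda$. The function $\lambda\cdot l$ is negative at the uniform spectrum and positive at the pure one. Hence $\lambda\cdot l<0<\lambda\cdot y$ on a nonempty open set of spectra.

Choose $\omega$ supported on this set. Then $L(\rho)<0$ almost surely, while $Y(\rho)>0$ with positive probability. This contradicts (c) and (B3). So $l=y$, and (a) follows.

*(d) implies (a).* Let $\omega$ be normalized Lebesgue measure. Along a subsequence, Lemma 3 applies for almost every $s$. Integrating (B4) over $[-R,R]$ with (B2) gives
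$$\int(R+L(\rho))X(\rho)\,d\omega=\int(R+Y(\rho))Y(\rho)\,d\omega.$$
By unitary invariance, $\int\rho\otimes\rho\,d\omega$ is a multiple of the identity plus a positive multiple of the swap. The three traces agree, so $\operatorname{Tr}[LX]=\operatorname{Tr}[Y^2]$. Lemma 2 gives (a). ∎

## Appendix C: Qubit embeddings

### 1. Proof of Theorem 3

Write $G(z,s)$ for the value at Bloch vector $rz$. The envelope (8) is continuous and solves $\nabla^2u_\tau=-r$ wherever it is strictly below the obstacle [16].

Let $W$ be Brownian motion with generator $\nabla^2$, started at $z'\in\Omega_\tau$. Stop it at the first time $\zeta$ at which it meets the core or leaves the droplet. Until then $u_\tau(W_t)+rt$ is a martingale. As $u_\tau$ is bounded, $\mathbb E\zeta<\infty$ and
$$0>u_\tau(z')=r\,\mathbb E\zeta+\mathbb E\big[(\tau-\ell(W_\zeta))\mathbf 1_{\rm core}\big].$$
In particular, the probability $h$ of stopping in the core is positive.

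For another bias $s'$, let $u'$ be the envelope at level $\tau'=G(z',s')$. Then $u'(z')=0$, and $u'(W_t)+rt$ is a submartingale. Bound $u'$ by zero off the core. On the core, bound it by $\tau'-\ell-(s'-s)\mathbf 1_{\text{class }0}$. Optional stopping gives
$$0\le u_\tau(z')+h\big[\tau'-\tau-(s'-s)q(z')\big].$$
Hence $G(z',s')\ge\tau+(s'-s)q(z')$ for every $s'$.

Since $z$ is not a local maximum, we can let $z'\to z$ within the droplet. By continuity of $G$, every limit point of $q(z')$ is a subgradient of $G(z,\cdot)$ at $s$. Differentiability and Theorem 1 finish the proof. ∎

### 2. Proof of Theorem 4

*Reduction to point sources.* Put $\varepsilon=\epsilon/(2-\epsilon)$ and $\Lambda=\log(1/\varepsilon)$, and define
$$a_k(w)=1-|\langle w|z_k\rangle|^2,\qquad b_k=a_k+\varepsilon(1-a_k).$$
Up to a constant independent of $k$ and $w$, we have $\ell_{\rho_k}=-r\log b_k$. Substitute $u=rv$, $s=r\Lambda\beta$ and $s_k=r\Lambda\beta_k$ in (5). Up to the same constant, $G=r\Lambda F_\epsilon$, where
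$$F_\epsilon(z,\beta)=\min_v\max_{w,k}\Big[\beta_k+\frac{v(w)-\log b_k(w)}\Lambda\Big].$$
The admissible $v$ satisfy $\nabla^2v\ge-1$, $v\le0$ and $v(z)=0$. Thus $p(\rho,0)$ is the symmetric derivative of $F_\epsilon$ at $\beta=0$, which does not depend on $r$.

Let $m_k(v)$ be the mass at $z_k$ of the probability measure $(\nabla^2v+1)/4\pi$. We claim that
$$F_\epsilon\to1-\theta(z,\beta),\qquad\theta(z,\beta):=\max_v\min_k\,[m_k(v)-\beta_k].\tag{C1}$$

For fixed $v$, the Riesz representation gives $v\le m_k(v)\log a_k+C$. Hence $v-\log b_k\le(1-m_k(v))\Lambda+C$, which proves the upper bound.

Conversely, suppose $F_\epsilon\to1-t$ along a subsequence, with minimizers $v_\epsilon$. On the circle $a_k=\varepsilon$ we have $v_\epsilon\le(t+\beta_k+o(1))\log\varepsilon$. For $m<t+\beta_k$, the function
$$v_\epsilon-\log(1-a_k)-m\log\frac{a_k}{1-a_k}$$
is subharmonic on $\varepsilon<a_k<1/2$ and uniformly bounded above on the boundary. By the maximum principle, a limit point $v$ satisfies $v\le m\log a_k+C$ near $z_k$. It is admissible by compactness, and $m_k(v)\ge t+\beta_k$. This proves (C1). The limit $\theta$ is concave in $\beta$, and it is Lipschitz in $z$ by Lemma 1.

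*The area formula.* We use the weak formulation of Hele-Shaw flow [11]. For masses $m_k\ge0$ with $\sum m_k<1$, take the largest $v\le0$ with $\nabla^2v\ge-1$ and $m_k(v)\ge m_k$. It is continuous away from the sources and satisfies
$$\nabla^2v=4\pi\sum_km_k\delta_{z_k}-\mathbf 1_D,\qquad D=\{v<0\}.\tag{C2}$$
The fluid region $D$ therefore has area $\mu(D)=\sum m_k$.

For $m_k=(t+\beta_k)_+$, this region is $\{\theta(\cdot,\beta)<t\}$. Hence $\theta(z,0)=\theta(z)$, and
$$\int\theta(z,\beta)\,d\mu=\frac1{2T}-\frac{T_0}T\beta+O(\beta^2).$$
An average of concave functions is differentiable only if almost all of them are. So $\theta(z,\cdot)$ is differentiable at 0 for almost every $z$. At these points convexity and (C1) give $p(\rho,0)\to-\partial_\beta\theta(z,0)$. Integration proves (10).

*The Green function formula.* Let $v_t$ solve (C2) with all masses equal to $t$. For $z'\in D_t$, let $v'$ attain $\theta'=\theta(z',\beta)$. In $D_t$,
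$$\nabla^2(v'-v_t)\ge4\pi\sum_k(\theta'+\beta_k-t)\delta_{z_k},$$
and $v'-v_t\le0$ on the boundary. The maximum principle gives
$$0\le(v'-v_t)(z')\le-4\pi\sum_k(\theta'+\beta_k-t)\,g_t(z',z_k).$$
Every component of $D_t$ contains a source, so the Green functions have a positive sum. Hence $\theta(z',\beta)\le t-\beta q(z')$, where $q$ now denotes the ratio in (9).

The level sets of $\theta$ are null by the area formula, and its local minima take only countably many values. Almost every $z$ therefore lies on the boundary of $D_{\theta(z)}$. Letting $z'\to z$, as in Theorem 3, proves (9).

*Two examples.* Let $2\gamma$ be the angle between $z_0$ and $z_1$. Project stereographically from their midpoint, with coordinate $x+iy$, so that the sources lie at $\pm i\cot(\gamma/2)$. The fraction in (11) equals $y\tan\gamma$.

For $t\le\sin^2(\gamma/2)$ the fluid fills two disjoint caps [19]. These exhaust the set $|y|>\cot\gamma$, on which (9) gives certainty. At later times, the dry region is the support of the equilibrium measure in the field of two charges $t/(1-2t)$. Criado del Rey and Kuijlaars [20] proved that it is an ellipse, which in our notation is
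$$x^2\cos\gamma+y^2/\cos\gamma\le(1-2t)(1+x^2+y^2).$$
Its semi-axes $P>Q$ satisfy $1+P^{-2}=(1+Q^{-2})\cos^2\gamma$. This identity allows us to define $R>1$ by
$$R+R^{-1}=\frac{2\cot\gamma}Q,\qquad R-R^{-1}=\frac2{P\sin\gamma}.$$

The map $\xi\mapsto\frac12[(P+Q)\xi+(P-Q)/\xi]$ sends $|\xi|>1$ conformally onto $D_t$, and sends $\pm iR$ to the sources. At $\xi=e^{i\phi}$, where $y=Q\sin\phi$, the two Poisson kernels are proportional to $(1+R^2\mp2R\sin\phi)^{-1}$. Eq. (9) becomes
$$2p_*-1=\frac{2R\sin\phi}{1+R^2}=y\tan\gamma,$$
which is (11). ∎
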